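# Sharp eigenvalue conditions on the metric of an inexact bundle method for symmetric cone programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The inexact bundle method of Chua and Lin converges when its metrics decrease to a positive definite limit. For feasible convex quadratic symmetric cone programs with constant trace, we study which eigenvalue bounds can replace this assumption. Each program has a rational exponent $\theta$, and we form a series from $\theta$ and the bounds. If the series diverges, the method converges in value up to the oracle error. Under a growth restriction, the converse holds for each individual program with a nonconstant dual objective: some metrics obeying the bounds up to constant factors make the method fail, even with an exact oracle and an exact model. In particular, for metrics bounded below, the critical growth at the $h$th descent step is $h^{\theta}(\log h)^{2-\theta}$. The exponents that occur are $1$ and the rationals in $(0,\frac12]$. The smallest one for a cone of rank $r$ with $s$ irreducible factors is $2^{s-r}$. For irreducible cones of rank at least two and metrics bounded below, we give an extremal example that also defeats the low-rank spectral models.

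## 1. INTRODUCTION

Let $\mathbb V$ be a Euclidean Jordan algebra with unit $e$, trace inner product $\langle\cdot,\cdot\rangle$ and cone of squares $\mathbb K$. We study the convex quadratic symmetric cone program

$$\text{(P)}\qquad \min\left\{\tfrac12\langle x,\mathcal Q(x)\rangle+\langle \hat s,x\rangle:\ \mathcal A(x)=b,\ x\in\mathbb K\right\},$$

where $\mathcal Q$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathbb V\to\mathbb R^m$ is linear. Every program in this paper satisfies the following assumption.

(**A1**) (P) is feasible, and $e=\mathcal A^*(\bar y)$ for some $\bar y$ with $b^T\bar y=1$.

Put $\mathcal W=\{w\in\mathbb K: tr(w)=1\}$ and $\mathcal B(y)=\mathcal A^*(y)-(b^Ty)e$. Chua and Lin [4] solve the dual of (P) by minimizing, over $z=(x,y)\in\mathbb E:=\mathbb V\times\mathbb R^m$, the function

$$f(z)=\max_{w\in\mathcal W}f_w(z),\qquad f_w(z)=-\langle \hat s+\mathcal B(y)+\mathcal Q(x),w\rangle+\tfrac12\langle x,\mathcal Q(x)\rangle .$$

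Their convergence theorem [4, Theorem 2.3] uses their Assumption **A2**, by which the metrics in the proximal term decrease to a positive definite limit. We ask how far the theorem extends if only bounds on the eigenvalues of the metrics are known.

### 1.1. The exponent of a program

The answer depends on (P) through a single number. Let $\mathbb L$ be the range of $\mathcal B$, and let

$$\varphi(\epsilon)=\max\{dist(v,\mathbb L\cap\mathbb K):\ v\in\mathbb L,\ \|v\|\le1,\ v+\epsilon e\in\mathbb K\}.$$

This function is semialgebraic, and by compactness it tends to $0$ with $\epsilon$. Puiseux's theorem gives a unique rational $\theta\in(0,1]$ such that

$$\epsilon+\varphi(\epsilon)\asymp\epsilon^\theta\qquad(0<\epsilon\le1).\tag{1.1}$$

We call $\theta$ the *exponent* of (P). It does not depend on $\mathcal Q$ or $\hat s$. Feasible points are orthogonal to $\mathbb L$, so a strictly feasible program has $\mathbb L\cap\mathbb K=\{\mathbf 0\}$ and $\theta=1$.

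### 1.2. Variable metrics in proximal methods

The method of [4] builds on the spectral bundle method of Helmberg and Rendl [10] and on Kiwiel's treatment of oracle errors [11]. Convergence rates for spectral bundle methods are proved in [6, 12], for a fixed Euclidean proximal term and compact solution sets. Variable metrics are combined with symmetric cone models in Helmberg's implementation [9].

Two kinds of hypotheses on variable metrics are common. The first restricts the change from one metric to the next, so that distances to a fixed point can be compared. Assumption **A2** is of this kind, as are the summability conditions of Combettes and Vũ [5] and Salzo [16]. Such conditions allow unbounded level sets.

The second kind restricts only the eigenvalues. The closest earlier result known to us is that of Bonnans, Gilbert, Lemaréchal and Sagastizábal [3]: for their proximal methods, it suffices that the solution set be nonempty and bounded and that the smallest eigenvalues of the inverse metrics have an infinite sum. On an unbounded level set, however, subgradients may tend to zero far above the optimal value. Auslender and Crouzeix [1] studied the functions for which this does not happen. We measure this effect for $f$ and determine its consequences for the metric.

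The exponent $\theta$ belongs to the theory of Hölderian error bounds. We use the bound of Lourenço [13], which extends that of Sturm [17] to symmetric cones. Our extremal programs are built from Sturm's example.

### 1.3. Contributions and organization

Let $\mathcal H_h$, $h=0,1,\dots$, be the operator in the proximal term at the $h$th descent step. Fix numbers $0<\sigma_h\le t_h$ with $\sum_h t_h=\infty$. A run is *admissible* if it has infinitely many descent steps and, for some constant $C$,

$$C^{-1}\sigma_h\,\mathcal I\preceq\mathcal H_h^{-1}\preceq C\,t_h\,\mathcal I\qquad\text{for all }h.\tag{1.2}$$

Define

$$T_h=1+\sum_{i<h}t_i,\qquad I_j=\{h:2^j\le T_h<2^{j+1}\},\qquad S_j=2^{-j(1-\theta)}\sum_{h\in I_j}\sigma_h .$$

Our first result, Theorem 2.1, concerns the test

$$\text{(T)}\qquad \sum_{j\ge0}S_j^{1/(2-\theta)}=\infty .$$

If (T) holds, every admissible run converges in value up to the oracle error. If (T) fails, $f$ is nonconstant and $t_h=O(T_h^{2/3})$, then some admissible run with an exact oracle and an exact model fails *on the given program*. The restriction on $t_h$ covers bounded sequences and $t_h=(h+1)^\alpha$ with $0\le\alpha\le2$. Neither sequence needs to be monotone. For $\theta=1$, the test is the classical condition $\sum_h\sigma_h=\infty$.

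Our second result, Theorem 3.1, identifies the exponents that occur and the smallest exponent for each cone. Our third result, Theorem 3.2, concerns irreducible cones of rank at least two and bounded $t_h$. It gives a program with the smallest exponent on which the failure does not require an exact model.

Section 2 establishes the test. Section 3 treats particular cones, and Section 4 concludes. A lemma on semialgebraic functions is proved in Appendix A.

### 1.4. Notations and terminology

The letter $C$ denotes positive constants that may change from line to line. They may depend on the program and on the sequences or run at hand, but not on $h$ or $j$. We write $a\asymp a'$ when $C^{-1}a\le a'\le Ca$.

The largest eigenvalue of $v\in\mathbb V$ is $\lambda_1(v)=\max_{w\in\mathcal W}\langle v,w\rangle$. For an idempotent $c$, the Peirce spaces are $\mathbb V(c,1)$, $\mathbb V(c,\frac12)$ and $\mathbb V(c,0)$. The orthogonal projections onto the first and last map $\mathbb K$ into $\mathbb K$; see [8]. We write $\mathbb S^n$ for the real symmetric matrices of order $n$, and $\mathcal B^+$ for the pseudoinverse of $\mathcal B$. Standard facts on semialgebraic sets are taken from [7].

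## 2. THE BUNDLE METHOD AND AN EXACT CONVERGENCE TEST

### 2.1. The algorithm

At a point $z$, the oracle returns $w\in\mathcal W$ with $f(z)\le f_w(z)+\delta$. It is *exact* if $\delta=0$. A compact convex set $\widehat{\mathcal W}\subseteq\mathcal W$ defines the model $f_{\widehat{\mathcal W}}=\max_{w\in\widehat{\mathcal W}}f_w$. The following is [4, Algorithm 2.1] with the restriction on new metrics removed.

**Algorithm 2.1.** Choose $m_L\in(0,1)$, $\kappa>0$, a center $\hat z$, a weight $\nu>0$ and a metric $\mathcal M\succ0$. With the oracle's answer $w$ at $\hat z$, set $\hat f=f_w(\hat z)$ and $\widehat{\mathcal W}=\{w\}$.

1. Find a saddle point $(z^+,w^+)$ of $f_w(z)+\frac\nu2\langle z-\hat z,\mathcal M(z-\hat z)\rangle$ on $\mathbb E\times\widehat{\mathcal W}$. Put
$$g=\nu\mathcal M(\hat z-z^+),\qquad \psi=\hat f-f_{\widehat{\mathcal W}}(z^+),\qquad \tau=\psi-\langle g,\hat z-z^+\rangle .$$
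2. Stop if $g=\mathbf 0$ and $\tau\le0$.
3. If $\psi<-\kappa\tau$, reduce $\nu$ by a fixed factor and return to Step 1.
4. Let $w_{ap}$ be the oracle's answer at $z^+$. If $\hat f-f_{w_{ap}}(z^+)\ge m_L\psi$, take a *descent step*: set $\hat z=z^+$ and $\hat f=f_{w_{ap}}(z^+)$, and choose any new $\mathcal M\succ0$. Otherwise take a *null step*, keeping $\hat z$, $\hat f$ and $\mathcal M$.
5. Update $\nu$ as in [4], where leaving it unchanged is always allowed. Choose a new $\widehat{\mathcal W}\supseteq\{w^+,w_{ap}\}$ and return to Step 1.

A run uses the *exact model* if it always chooses $\widehat{\mathcal W}=\mathcal W$ in Step 5. Runs with finitely many descent steps are covered by [4, Theorem 2.2 and Proposition 2.3], where **A2** plays no role. We consider only the other runs.

Let the $h$th descent step lead from $z_h$ to $z_{h+1}$. Denote by $\mathcal H_h,\hat f_h,g_h,\psi_h$ the values of $\nu\mathcal M,\hat f,g,\psi$ used in that step. Put

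$$d_h=z_h-z_{h+1},\qquad \pi_h=\langle g_h,d_h\rangle\ge0 .$$

Steps 3 and 4 give

$$\pi_h\le(1+\kappa^{-1})\psi_h,\qquad m_L\psi_h\le\hat f_h-\hat f_{h+1}.\tag{2.1}$$

The vector $g_h$ is a subgradient of the model at $z_{h+1}$, and the model lies below $f$. Hence

$$\hat f_h\le f(z)+\langle g_h,z_h-z\rangle+\psi_h\qquad\text{for all }z\in\mathbb E.\tag{2.2}$$

Since $g_h=\mathcal H_hd_h$, an admissible run also satisfies

$$\|d_h\|^2\le Ct_h\pi_h,\qquad \sigma_h\|g_h\|^2\le C\pi_h.\tag{2.3}$$

*Remark 2.1.* With an exact oracle we have $\psi\ge\tau\ge0$. Thus Step 3 never reduces $\nu$, and the algorithm can stop only at a minimizer. If moreover $\widehat{\mathcal W}=\mathcal W$, the test in Step 4 is always passed.

### 2.2. The level sets

We first show that the possible exponents have a gap. The two cases in the proof correspond to Pataki's distinction between badly and well behaved semidefinite systems [14].

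**Proposition 2.1.** *Either $\theta=1$ or $\theta\le\frac12$.*

*Proof.* Take $v^\star$ in the relative interior of $\mathbb L\cap\mathbb K$ with $\|v^\star\|\le\frac12$. Let $c$ be the sum of the idempotents belonging to its positive eigenvalues. Then $v^\star-ac\in\mathbb K$ for some $a\in(0,1)$. The functional $\langle e-c,\cdot\rangle$ is nonnegative on $\mathbb L\cap\mathbb K$ and vanishes at $v^\star$, so $\mathbb L\cap\mathbb K\subseteq\mathbb V(c,1)$. Subscripts $1,\frac12,0$ will denote Peirce components with respect to $c$.

*Case 1: some $u\in\mathbb L\setminus\mathbb V(c,1)$ has $u_0\in\mathbb K$.* Normalize $\|u\|=1$. For $w\in\mathcal W$, put $p=\langle c,w\rangle$. Then $\|w_1\|\le p$ and

$$\tfrac12\|w_{1/2}\|^2\le\langle w,c\circ w\rangle=\langle w^2,c\rangle\le p .$$

For $0<\lambda\le a/2$ it follows that

$$\langle v^\star+\lambda u,w\rangle\ge(a-\lambda)p-\lambda\sqrt{2p}\ge-\lambda^2/a .$$

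Thus $v^\star+\lambda u+(\lambda^2/a)e\in\mathbb K$. This gives $\varphi(\lambda^2/a)\ge\lambda\,dist(u,\mathbb V(c,1))$, and so $\theta\le\frac12$.

*Case 2: there is no such $u$.* Let $\mathbb L'$ be the orthogonal complement of $\mathbb L\cap\mathbb V(c,1)$ in $\mathbb L$. By compactness and homogeneity, $\|u\|\le C\,dist(u_0,\mathbb K)$ on $\mathbb L'$.

Suppose that $v\in\mathbb L$ and $v+\epsilon e\in\mathbb K$. Write $v=v'+u$ with $v'\in\mathbb L\cap\mathbb V(c,1)$ and $u\in\mathbb L'$. Projection onto $\mathbb V(c,0)$ gives $u_0+\epsilon(e-c)\in\mathbb K$, whence $\|u\|\le C\epsilon$. Projection onto $\mathbb V(c,1)$ then gives $v'+C\epsilon c\in\mathbb K$, so that $v'+(C\epsilon/a)v^\star\in\mathbb L\cap\mathbb K$. Therefore $\varphi(\epsilon)\le C\epsilon$ and $\theta=1$. $\square$

Define the closed convex cone $\mathcal C=\ker\mathcal Q\times\{y:\mathcal B(y)\in\mathbb K\}$. By the definition of $f$,

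$$f(z+u)\le f(z)\qquad\text{for all }z\in\mathbb E,\ u\in\mathcal C.\tag{2.4}$$

We also have $dist((\mathbf 0,y),\mathcal C)\asymp dist(\mathcal B(y),\mathbb L\cap\mathbb K)$.

**Lemma 2.1.** *For each $\ell\in\mathbb R$, there is $C$ such that $dist(z,\mathcal C)\le C(1+\|z\|)^{1-\theta}$ whenever $f(z)\le\ell$.*

*Proof.* Let $w$ be feasible for (P). Then $w\in\mathcal W\cap\mathbb L^\perp$, so

$$\ell\ge f_w(z)=-\langle\hat s+\mathcal Q(x),w\rangle+\tfrac12\langle x,\mathcal Q(x)\rangle .$$

This bounds the component of $x$ in the range of $\mathcal Q$. The inequality $f(z)\le\ell$ now gives $\mathcal B(y)+Ce\in\mathbb K$. Divide by a sufficiently large constant multiple of $1+\|z\|$ and apply (1.1). We obtain $dist(\mathcal B(y),\mathbb L\cap\mathbb K)\le C(1+\|z\|)^{1-\theta}$, which proves the lemma. $\square$

Lemma 2.1 will prevent subgradients from being much smaller than $\|z\|^{\theta-1}$. For the converse we need a surface on which they are this small, with control on its derivatives. A *half-strip* is a set $[\rho_0,\infty)\times J$, where $\rho_0\ge1$ and $J$ is a compact interval of positive length. The next lemma is a weak form of Puiseux's theorem with a parameter, and is proved in Appendix A.

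**Lemma 2.2.** *Let $u(\rho,\ell)$ be a bounded semialgebraic map on a half-strip. On some smaller half-strip, $u$ is continuously differentiable, and $\rho\,\partial_\rho u$ and $\partial_\ell u$ are bounded.*

**Lemma 2.3.** *Suppose that $\theta<1$. There are a half-strip $[\rho_0,\infty)\times J$ with $\min J>\inf f$, and continuously differentiable maps $z,g$ on it, such that $f(z(\rho,\ell))=\ell$, $g(\rho,\ell)\in\partial f(z(\rho,\ell))$ and*

$$\|\partial_\rho z\|\le C,\qquad\|\partial_\ell z\|\le C\rho^{1-\theta},\tag{2.5}$$

$$\|g\|+\rho\|\partial_\rho g\|+\|\partial_\ell g\|\le C\rho^{\theta-1}.\tag{2.6}$$

*Proof.* Since $\theta<1$, we have $\varphi(\epsilon)\asymp\epsilon^\theta$ for small $\epsilon$. Semialgebraic choice therefore gives, for large $\rho$, a semialgebraic curve $v(\rho)\in\mathbb L$ with

$$\|v(\rho)\|\le\rho,\qquad v(\rho)+e\in\mathbb K,\qquad dist(v(\rho),\mathbb L\cap\mathbb K)\asymp\rho^{1-\theta}.$$

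For $\Lambda\ge1$, put $p(\rho)=(\mathbf 0,\Lambda\mathcal B^+v(\rho))$. With constants independent of $\Lambda$,

$$f(p)\le f(\mathbf 0)+\Lambda,\qquad\|p\|\le C\Lambda\rho,\qquad dist(p,\mathcal C)\asymp\Lambda\rho^{1-\theta}.$$

For $\ell\in[f(\mathbf 0)+1,f(\mathbf 0)+2]$, let $z=z(\rho,\ell)$ be the projection of $p(\rho)$ onto $\{f\le\ell\}$. This set contains $\mathcal C$ by (2.4). Hence $\|z\|\le\|p\|$ and $\|p-z\|\le dist(p,\mathcal C)$. On the other hand, Lemma 2.1 gives

$$\|p-z\|\ge dist(p,\mathcal C)-dist(z,\mathcal C)\ge(C^{-1}\Lambda-C\Lambda^{1-\theta})\rho^{1-\theta}.$$

Fix $\Lambda$ so large that $\|p-z\|\ge\rho^{1-\theta}$.

As $p\ne z$, we have $f(z)=\ell$, and some $g\in\partial f(z)$ is a positive multiple of $p-z$ [15, Corollary 23.7.1]. Let $g(\rho,\ell)$ be the shortest such subgradient. Then

$$\|g\|\,\|p-z\|=\langle g,p-z\rangle\le f(p)-\ell\le\Lambda .$$

The three maps $p/\rho$, $\rho^{\theta-1}(z-p)$ and $\rho^{1-\theta}g$ are thus bounded. They are semialgebraic because $\theta$ is rational. Apply Lemma 2.2 to them. Since $p$ does not depend on $\ell$, the estimates (2.5) and (2.6) follow. $\square$

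### 2.3. Convergence when the test holds

**Proposition 2.2.** *If* (T) *holds, every admissible run satisfies $\limsup_h f(z_h)\le\inf f+\delta$.*

*Proof.* By (2.1), the sequence $\hat f_h$ is nonincreasing. Since $f(z_h)\le\hat f_h+\delta$, it suffices to show that $\lim_h\hat f_h\le\inf f$. Suppose instead that $\hat f_h\ge f(\tilde z)+2\beta$ for all $h$, for some $\tilde z\in\mathbb E$ and $\beta>0$. Then $\sum_h\psi_h$ and $\sum_h\pi_h$ are finite by (2.1).

Let $u_h$ be the projection of $z_h$ onto $\mathcal C$. Use (2.2) at $z=\tilde z+u_h$, together with (2.4). For large $h$ we get

$$\beta\le\|g_h\|\big(dist(z_h,\mathcal C)+\|\tilde z\|\big).$$

All centers lie in $\{f\le\hat f_0+\delta\}$, so Lemma 2.1 gives

$$\|g_h\|\ge C^{-1}(1+\|z_h\|)^{\theta-1}.\tag{2.7}$$

Next we bound $\|z_h\|$. Put $E_j=\sum_{h\in I_j}\pi_h$ and $E_j'=\sum_{h+1\in I_j}\pi_h$. Both sequences are summable, and $\sum_{h+1\in I_j}t_h\le2^{j+1}$. By (2.3) and the Cauchy–Schwarz inequality, every $h\in I_j$ satisfies

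$$2^{-j/2}(1+\|z_h\|)\le C2^{-j/2}+C\sum_{k\le j}2^{-(j-k)/2}\sqrt{E_k'}=:\sqrt{P_j}.$$

The convolution of a summable sequence with a square summable one is square summable. Hence $\sum_jP_j<\infty$.

For large $j$, the second inequality in (2.3) and (2.7) now give

$$E_j\ge C^{-1}(2^jP_j)^{\theta-1}\sum_{h\in I_j}\sigma_h=C^{-1}P_j^{\theta-1}S_j .$$

Thus $S_j\le CE_jP_j^{1-\theta}\le C(E_j+P_j)^{2-\theta}$, which contradicts (T). $\square$

### 2.4. Failure when the test does not hold

The classical symmetric rank-one update shows that (2.3) contains all the information in (1.2).

**Lemma 2.4.** *If $\pi=\langle g,d\rangle>0$, there is a self-adjoint operator $\mathcal H$ with*

$$\mathcal Hd=g,\qquad \frac{\pi}{2\|d\|^2}\,\mathcal I\preceq\mathcal H\preceq\frac{2\|g\|^2}{\pi}\,\mathcal I .$$

*Proof.* Put $a=\pi/(2\|d\|^2)$ and $u=g-ad$, so that $\langle u,d\rangle=\pi/2$. Let $\mathcal H=a\mathcal I+\frac2\pi\langle u,\cdot\rangle u$. Then $\mathcal Hd=g$ and $\mathcal H\succeq a\mathcal I$. Its largest eigenvalue is $a+\frac2\pi\|u\|^2=\frac2\pi\langle u,g\rangle\le\frac2\pi\|g\|^2$. $\square$

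We shall move outwards along the surface of Lemma 2.3 while lowering the level by a summable amount. In the next lemma, $\rho_h$ is the radial parameter and $\epsilon_h$ is the decrease in level.

**Lemma 2.5.** *Suppose that $\theta\le\frac12$, that $t_h=O(T_h^{2/3})$, and that* (T) *fails. There are positive numbers $\rho_h\to\infty$, $\Delta_h\le1$ and $\epsilon_h$, defined for large $h$, such that $\sum_h\epsilon_h<\infty$ and*

(a) $0\le\rho_{h+1}-\rho_h\le\rho_h\Delta_h$;

(b) $(\rho_h\Delta_h+\rho_h^{1-\theta}\epsilon_h)^2\le Ct_h\epsilon_h$ *and* $\sigma_h\rho_h^{2\theta-2}\le\epsilon_h$;

(c) $(\rho_h^\theta\Delta_h+\epsilon_h)(\Delta_h+\epsilon_h)=o(\epsilon_h)$;

(d) $\Delta_h+\epsilon_h\le Ct_h/\rho_h$.

*Proof.* Put

$$\omega_j=\sum_{k\ge0}2^{-|j-k|/20}S_k^{1/(2-\theta)},\qquad R_j=(2^j\omega_j)^{1/2}.$$

The sequence $\omega_j$ is summable and satisfies $S_j\le\omega_j^{2-\theta}$ and $\omega_j\ge C^{-1}2^{-j/20}$. Consecutive terms differ by a factor of at most $2^{1/20}$. Consequently $R_j<R_{j+1}<2R_j$ and $R_j\to\infty$.

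Since $T_{h+1}/T_h\to1$, we have $U_j:=\sum_{h\in I_j}t_h\asymp2^j$ for large $j$. For such $j$ and $h\in I_j$, define

$$\Delta_h=\frac{t_h}{U_j},\qquad \rho_h=R_j+(R_{j+1}-R_j)\sum_{i\in I_j,\ i<h}\Delta_i,\qquad \epsilon_h=\omega_j\Delta_h+\sigma_hR_j^{2\theta-2}.$$

Then (a) holds, and $R_j\le\rho_h\le2R_j$. Summability follows from

$$\sum_{h\in I_j}\epsilon_h=\omega_j+S_j\omega_j^{\theta-1}\le2\omega_j .$$

The second part of (b) is immediate. The first part follows from

$$R_j^2\Delta_h^2=(2^j\Delta_h)(\omega_j\Delta_h)\le Ct_h\epsilon_h,\qquad R_j^{2-2\theta}\epsilon_h\le C2^j\Delta_h+\sigma_h\le Ct_h .$$

For (c), use $R_j^\theta\le C2^{j/4}$ and $\Delta_h\le C2^{-j/3}$ to get

$$\frac{R_j^\theta\Delta_h^2}{\epsilon_h}\le\frac{R_j^\theta\Delta_h}{\omega_j}\le C2^{j(\frac14-\frac13+\frac1{20})}=C2^{-j/30}.$$

The remaining terms of the product are $\epsilon_h(\rho_h^\theta\Delta_h+\Delta_h+\epsilon_h)=o(\epsilon_h)$. Finally, (d) follows from $\Delta_h\le Ct_h/R_j^2$, $\sigma_h\le t_h$ and $2\theta-2\le-1$. $\square$

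**Proposition 2.3.** *Suppose that $f$ is nonconstant, that $t_h=O(T_h^{2/3})$, and that* (T) *fails. Then there is an admissible run with an exact oracle, the exact model and $\nu\equiv1$, for which $\lim_hf(z_h)>\inf f$.*

*Proof.* We begin with the first descent step, since the initial model is a single function $f_w$. Start at a nonoptimal point $z_0$ with $\mathcal M=\Lambda\mathcal I$. By Remark 2.1, the first or second iteration is a descent step. Its length is at most $\Lambda^{-1}\max_{w\in\mathcal W}\|\nabla f_w(z_0)\|$. We can therefore make $z_1$ as close to $z_0$ as we wish. Each later iteration at a nonoptimal center is a descent step, characterized by

$$\mathcal H_h(z_h-z_{h+1})\in\partial f(z_{h+1}).\tag{2.8}$$

*Case 1: $\theta=1$.* Here $\sum_h\sigma_h<\infty$. Arrange that $z_1$ is nonoptimal, and take $g\in\partial f(z_1)$. For $h\ge1$, choose $\mathcal H_h=\Lambda'\sigma_h^{-1}\mathcal I$. Monotonicity of $\partial f$ and (2.8) give $\|g\|\ge\|g_1\|\ge\|g_2\|\ge\cdots$. All later centers thus lie within distance $\|g\|\sum_h\sigma_h/\Lambda'$ of $z_1$. For large $\Lambda'$, their values stay bounded away from $\inf f$.

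*Case 2: $\theta<1$.* By Proposition 2.1, we have $\theta\le\frac12$, so Lemmas 2.3 and 2.5 apply. For $h\ge h_\star$, where $h_\star\ge2$ is large, put

$$\ell_h=\min J+\sum_{i\ge h}\epsilon_i\in J,\qquad z_h=z(\rho_h,\ell_h),\qquad g_h=g(\rho_{h+1},\ell_{h+1})\in\partial f(z_{h+1}).$$

Let $g_h'=g(\rho_h,\ell_h)\in\partial f(z_h)$. By (2.5), (2.6) and (a),

$$\|d_h\|\le C(\rho_h\Delta_h+\rho_h^{1-\theta}\epsilon_h),\qquad\|g_h-g_h'\|\le C\rho_h^{\theta-1}(\Delta_h+\epsilon_h).$$

Convexity gives $\langle g_h',d_h\rangle\ge f(z_h)-f(z_{h+1})=\epsilon_h$. After increasing $h_\star$, we deduce from (c) that

$$\pi_h\ge\epsilon_h-C(\rho_h^\theta\Delta_h+\epsilon_h)(\Delta_h+\epsilon_h)\ge\tfrac12\epsilon_h .$$

Together with (b) and $\|g_h\|\le C\rho_h^{\theta-1}$, this proves (2.3). Lemma 2.4 then supplies operators $\mathcal H_h$ that satisfy (1.2) and (2.8) for $h\ge h_\star$.

It remains to reach $z_{h_\star}$ in exactly $h_\star$ descent steps. Take $g\in\partial f(z_{h_\star})$, which is nonzero, and put

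$$z_h=z_{h_\star}+(h_\star-h)g\quad(2\le h<h_\star),\qquad z_0=z_2+g .$$

For $1\le h<h_\star$, monotonicity of $\partial f$ lets us choose $g_h\in\partial f(z_{h+1})$ with $\langle g_h,g\rangle\ge\|g\|^2$. If $z_1$ is close enough to $z_0$, then $\langle g_h,d_h\rangle>0$ for all these $h$, and Lemma 2.4 again gives (2.8). Finitely many steps affect only the constant in (1.2). The run is admissible, and $f(z_h)\to\min J>\inf f$. $\square$

Combining Propositions 2.2 and 2.3 gives the main result.

**Theorem 2.1.** *Let* (P) *satisfy* **A1** *and have exponent $\theta$. Let $0<\sigma_h\le t_h$ and $\sum_ht_h=\infty$.*

1. *If* (T) *holds, every admissible run of Algorithm 2.1 satisfies $\limsup_hf(z_h)\le\inf f+\delta$.*
2. *If* (T) *fails, $f$ is nonconstant and $t_h=O(T_h^{2/3})$, then some admissible run with an exact oracle and the exact model satisfies $\lim_hf(z_h)>\inf f$.*

Call a condition on the metrics *safe* for (P) if every run with infinitely many descent steps that obeys it satisfies $\limsup_hf(z_h)\le\inf f+\delta$.

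**Corollary 2.1.** *Let $f$ be nonconstant, $\alpha>0$ and $\beta\in\mathbb R$.*

1. *The condition $\|\mathcal H_h^{-1}\|=O(1)$, $\|\mathcal H_h\|=O(h^\alpha\log^\beta h)$ is safe if and only if either $\alpha<\theta$, or $\alpha=\theta$ and $\beta\le2-\theta$.*
2. *The condition $\|\mathcal H_h\|=O(1)$, $\|\mathcal H_h^{-1}\|=O(h^\alpha)$ is safe if and only if $(1+\alpha)(1-\theta)\le1$.*

*Proof.* For (1), take $t_h=1$ and $\sigma_h\asymp(h+2)^{-\alpha}\log^{-\beta}(h+2)$. Then $S_j\asymp2^{j(\theta-\alpha)}j^{-\beta}$ for large $j$.

For (2), take $\sigma_h=1$ and $t_h=(h+1)^\alpha$. Then $S_j\asymp2^{j(\theta-1+1/(1+\alpha))}$ for large $j$. If $(1+\alpha)(1-\theta)>1$, then $\theta\le\frac12$, so the inequality persists when $\alpha$ is replaced by $\min\{\alpha,2\}$. After this replacement, $t_h=O(T_h^{2/3})$. $\square$

## 3. APPLICATION TO PARTICULAR SYMMETRIC CONES

Let $\mathbb V$ be the sum of $s$ simple algebras of ranks $r_1,\dots,r_s$, and put $r=r_1+\dots+r_s$. By the classification in [8, Chapter V], $\mathbb V$ has a subalgebra isomorphic to $\mathbb S^{r_1}\oplus\dots\oplus\mathbb S^{r_s}$, with the same unit. Its elements have the same eigenvalues in both algebras.

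We specify programs by a linear map $Z$ into this subalgebra, setting

$$\mathcal A^*(y,y')=Z(y)+y'e,\qquad b=(\mathbf 0,1),\qquad\mathcal Q=\mathbf 0,\qquad\hat s=\mathbf 0.\tag{3.1}$$

In each example, one diagonal entry of $Z$ vanishes identically. The corresponding diagonal matrix unit is feasible, so **A1** holds. Moreover, $\mathbb L$ is the range of $Z$, and $f=\lambda_1(-Z(y))$ attains its minimum $0$ at the origin. For $y=(y_0,\dots,y_N)$, we write $\tilde y_0=0$ and $\tilde y_i=y_i$ for $i\ge1$.

### 3.1. The possible exponents

**Proposition 3.1.** *The smallest exponent of a program over $\mathbb K$ is $2^{s-r}$.*

*Proof.* Put $N=r-s=\sum_k(r_k-1)$. We use Lourenço's error bound for symmetric cones [13] in the following form: for every subspace $\mathbb L$, there is $C$ such that

$$dist(v,\mathbb L\cap\mathbb K)\le C\,dist(v,\mathbb K)^{2^{-N}}\qquad(v\in\mathbb L,\ \|v\|\le1).$$

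Hence $\theta\ge2^{-N}$, which settles the case $N=0$.

For $N\ge1$, we distribute Sturm's example [17] over the factors. Partition $\{1,\dots,N\}$ into sets $G_k$ of sizes $r_k-1$, and let the $k$th block of $Z(y)$ be

$$\begin{pmatrix}y_0&(y_i)_{i\in G_k}^T\\ (y_i)_{i\in G_k}&Diag(\tilde y_{i-1})_{i\in G_k}\end{pmatrix}.\tag{3.2}$$

If $Z(y)\succeq0$, then successively $y_1=0,\dots,y_N=0$. For $y_0=N$ and $y_i=\epsilon^{2^{-i}}$, we have $y_i^2\le\tilde y_{i-1}+\epsilon$. Taking Schur complements gives $Z(y)+\epsilon e\succeq0$. This point is bounded and has distance at least $\epsilon^{2^{-N}}$ from $\mathbb L\cap\mathbb K$. Therefore $\theta\le2^{-N}$. $\square$

The next construction adapts the familiar description of rational powers by second-order cone constraints; see [2].

**Proposition 3.2.** *Every rational number in $(0,\frac12]$ is the exponent of a program over a product of three-dimensional second-order cones.*

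*Proof.* Write the number as $p/q$, and put $N=q-p$ and $k=q-2p$, so that $0\le k<N$. Let $Z(y)$ consist of the $N$ blocks

$$\begin{pmatrix}\tilde y_{i-1}&y_i\\ y_i&y_{i+1}\end{pmatrix}\quad(1\le i<N),\qquad\begin{pmatrix}\tilde y_k&y_N\\ y_N&y_0\end{pmatrix}.$$

Suppose that $\|Z(y)\|\le1$ and $Z(y)+\epsilon e\succeq0$, where $0<\epsilon\le1$. The numbers $m_i=\max\{|\tilde y_i|,\epsilon\}$ satisfy

$$m_0=\epsilon,\qquad m_i^2\le4m_{i-1}m_{i+1}\quad(1\le i<N),\qquad m_N^2\le Cm_k .$$

Thus $\log m_i+i^2\log2$ is convex in $i$, and so $m_i\le C\epsilon^{1-i/N}m_N^{i/N}$. Taking $i=k$ gives $m_N^{2N-k}\le C\epsilon^{N-k}$, that is, $m_N^q\le C\epsilon^p$. Hence $|y_i|\le C\epsilon^{p/q}$ for $i\ge1$, while $y_0\ge-\epsilon$.

Letting $\epsilon\to0$ shows that $\mathbb L\cap\mathbb K$ is the image of the ray $y_0\ge0$, $y_1=\dots=y_N=0$. It follows that $\varphi(\epsilon)\le C\epsilon^{p/q}$. Conversely, the point $y_0=1$, $y_i=\epsilon^{1-i/q}$ satisfies $Z(y)+\epsilon e\succeq0$ and has $y_N=\epsilon^{p/q}$. Therefore $\theta=p/q$. $\square$

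Propositions 2.1, 3.1 and 3.2 and Corollary 2.1 give the following classification.

**Theorem 3.1.** *The exponents of programs satisfying* **A1** *are exactly $1$ and the rationals in $(0,\frac12]$. For a cone $\mathbb K$ of rank $r$ with $s$ irreducible factors, the smallest exponent is $2^{s-r}$. In particular, for $\alpha>0$, the condition*

$$\|\mathcal H_h^{-1}\|=O(1),\qquad\|\mathcal H_h\|=O(h^\alpha\log^\beta h)$$

*is safe for all such programs over $\mathbb K$ if and only if either $\alpha<2^{s-r}$, or $\alpha=2^{s-r}$ and $\beta\le2-2^{s-r}$.*

### 3.2. A counterexample for arbitrary models

The runs of Proposition 2.3 use the exact model, whereas [4, Section 3.2] uses a subalgebra of small rank and one aggregate. By a *model rule* we mean any way of choosing $\widehat{\mathcal W}$ in Step 5 that does not depend on the new metric selected in Step 4. This includes the rule of [4] with any ranks, and the choice $\widehat{\mathcal W}=conv\{w^+,w_{ap}\}$.

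Let $\mathbb K$ be irreducible of rank $r\ge2$. Consider the program given by (3.1) and (3.2), for which $N=r-1$ and $\theta=2^{-N}$. All the functions $f_w$ are linear and depend only on $y$. We suppress the other variables and write $f(y)=\lambda_1(-Z(y))$. Put

$$\gamma_0=1,\qquad\gamma_i=1-2^{-i}\quad(1\le i\le N),\qquad D_\rho=Diag(\rho^{\gamma_0},\dots,\rho^{\gamma_N}).$$

**Lemma 3.1.** *There are a smooth map $y(\rho,\ell)$ on $[1,\infty)\times[1,2]$ and a point $\xi^\star$ with the following properties.*

1. *At $y(\rho,\ell)$, the function $f$ equals $\ell$, is differentiable, and satisfies $\|\nabla f\|\le C\rho^{\theta-1}$.*
2. *The map $y$ satisfies* (2.5), *and $\rho D_\rho^{-1}\partial_\rho y$ and $D_\rho^{-1}\partial_\ell y$ are bounded.*
3. *$D_\rho^{-1}y(\rho,\ell)\to\xi^\star$ as $\rho\to\infty$ and $\ell\to1$.*
4. *For large $\rho$, the functions $F_\rho(\xi)=f(D_\rho\xi)$ are smooth, with uniformly bounded Hessians, on a fixed ball around $\xi^\star$.*

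*Proof.* For $R>0$, put $a_i=2R^{2^{-i}}$ and define $Y(R)$ by

$$Y_i=a_i(\tilde Y_{i-1}+1)\quad(1\le i\le N),\qquad Y_0=\sum_{i=1}^Na_iY_i-1 .$$

A Schur complement shows that the matrix $Z(Y)+I$ is positive semidefinite, with kernel spanned by $v=(1,-a_1,\dots,-a_N)$. So $f(Y)=1$, and $f$ is differentiable at $Y$. Since $a_{i+1}^2=2a_i$, we have $v^TZ(y)v=y_0-2a_Ny_N$ for all $y$. Hence

$$\nabla f(Y)=\frac{(-1,0,\dots,0,2a_N)}{\|v\|^2},\qquad\|v\|^2\ge a_1^2=4R .$$

Set $y(\rho,\ell)=\ell\,Y(\rho/\ell)$. Property (1) follows from the positive homogeneity of $f$.

We have $Y_i=\sum_{k=1}^ia_k\cdots a_i$, and $a_i\cdot a_k\cdots a_i$ is a constant multiple of $R^{2^{1-k}}$. Thus the $i$th coordinate of $y(\rho,\ell)$ is a linear combination of monomials $\rho^\gamma\ell^{1-\gamma}$ with $0\le\gamma\le\gamma_i$. In each monomial, either $\gamma=1$ or $\gamma\le1-\theta$. This proves (2), and also (3) with

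$$\xi_0^\star=\sum_{i=1}^N2^{i+1},\qquad\xi_i^\star=2^i\quad(1\le i\le N).$$

For (4), the Schur complement of $Z(D_\rho\xi)+\mu I$ vanishes exactly when

$$\xi_0+\mu\rho^{-1}=\frac{\xi_1^2}{\mu}+\sum_{i=2}^N\frac{\xi_i^2}{\xi_{i-1}+\mu\rho^{-\gamma_{i-1}}}.$$

Regard the negative powers of $\rho$ as independent parameters. When they are zero, the equation holds at $(\xi,\mu)=(\xi^\star,1)$, and the derivative in $\mu$ of the left side minus the right side is $4$. The implicit function theorem gives a solution $\mu$ that is smooth in $\xi$ and the parameters near this point. All denominators are positive there, so $Z(D_\rho\xi)+\mu I$ is positive semidefinite and singular. Hence $\mu=F_\rho(\xi)$, which proves (4). $\square$

**Theorem 3.2.** *Let $\mathbb K$ be irreducible of rank $r\ge2$. Suppose that $t_h$ is bounded and that* (T) *fails for $\theta=2^{1-r}$. For every model rule and every $m_L\in(0,1)$, the program given by* (3.1) *and* (3.2) *has an admissible run with an exact oracle in which every iteration is a descent step and $f(z_h)\to1$, although $\min f=0$.*

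*Proof.* Take the sequences of Lemma 2.5. For $h\ge h_\star$, with $h_\star$ large, put

$$\ell_h=1+\sum_{i\ge h}\epsilon_i,\qquad z_h=y(\rho_h,\ell_h),\qquad\eta_h=\Delta_h+\epsilon_h .$$

Parts (c) and (d) of that lemma give $\eta_h^2=o(\epsilon_h)$ and $\eta_h\le C/\rho_h$. For $h<h_\star$, put $z_h=(1+h_\star-h)z_{h_\star}$. We keep $\nu\equiv1$ and show by induction that the metrics can be chosen to produce these centers.

Suppose that the run has just started at $z_h$ or has just moved there. Let $\phi$ be the model for the next iteration, which does not depend on the metric still to be chosen. It includes the oracle's answer at $z_h$, where $f$ is differentiable. Hence

$$f(z_h)+\langle\nabla f(z_h),\cdot-z_h\rangle\le\phi\le f.\tag{3.3}$$

Choose $g_h\in\partial\phi(z_{h+1})$. If $\pi_h>0$, the operator of Lemma 2.4 makes $z_{h+1}$ the trial point. We must verify this inequality, the descent test and (2.3).

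For $h<h_\star$, both sides of (3.3) agree on the ray through $z_{h_\star}$. Hence $g_h=\nabla f(z_{h_\star})$ and

$$\pi_h=\psi_h=f(z_h)-f(z_{h+1})=f(z_{h_\star})>0,$$

so a descent step is taken.

For $h\ge h_\star$, write $D=D_{\rho_h}$, $F=F_{\rho_h}$, $\xi=D^{-1}z_h$ and $\xi'=D^{-1}z_{h+1}$. By Lemma 3.1, the point $\xi$ is close to $\xi^\star$ and $\|\xi-\xi'\|\le C\eta_h$. For a unit vector $u$, the subgradient inequality and (3.3) give

$$F(\xi'+\eta_hu)\ge\phi(z_{h+1})+\eta_h\langle Dg_h,u\rangle\ge F(\xi)+\langle\nabla F(\xi),\xi'-\xi\rangle+\eta_h\langle Dg_h,u\rangle .$$

By Taylor's theorem, the left side is at most $F(\xi)+\langle\nabla F(\xi),\xi'-\xi+\eta_hu\rangle+C\eta_h^2$. Consequently

$$\|Dg_h-\nabla F(\xi)\|\le C\eta_h .$$

Since $\nabla F(\xi)=D\nabla f(z_h)$ and $\|D^{-1}\|\le1$, we obtain

$$\|g_h\|\le\|\nabla f(z_h)\|+C\eta_h\le C\rho_h^{\theta-1}.$$

Taylor's theorem also gives $\langle\nabla F(\xi),\xi-\xi'\rangle=\epsilon_h+O(\eta_h^2)$. Therefore

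$$\pi_h=\langle Dg_h,\xi-\xi'\rangle\ge\epsilon_h-C\eta_h^2,\qquad\psi_h=f(z_h)-\phi(z_{h+1})\le\epsilon_h+C\eta_h^2 .$$

None of these constants depends on $\phi$ or $h_\star$. We can thus fix $h_\star$ in advance so that $\pi_h\ge\epsilon_h/2$ and $m_L\psi_h\le\epsilon_h$ for all $h\ge h_\star$. The latter inequality is the descent test.

Finally, (2.5) gives $\|d_h\|\le C(\rho_h\Delta_h+\rho_h^{1-\theta}\epsilon_h)$, so Lemma 2.5(b) yields (2.3). The run is admissible by Lemma 2.4, and $f(z_h)=\ell_h\to1$. $\square$

## 4. CONCLUSION

For programs satisfying **A1**, the monotonicity assumption on the metrics in [4] can be replaced by the eigenvalue test (T). Among bounds of the form (1.2) with $t_h=O(T_h^{2/3})$, this test cannot be weakened for any program with nonconstant $f$.

The permitted growth depends strongly on the cone. For metrics bounded below, the critical growth is $h\log h$ for the nonnegative orthant and $h^{1/2}\log^{3/2}h$ for a second-order cone of dimension at least three. For positive semidefinite matrices of order $r$, the critical power of $h$ is only $2^{1-r}$. We have not determined the exact test when the restriction on $t_h$ is dropped. We also do not know whether the failure in Theorem 2.1 occurs on every program under every model rule.

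## APPENDIX A. PROOF OF LEMMA 2.2

Treating the coordinates in turn, we may assume that $u$ is real valued. We use the following observation repeatedly.

(∗) Suppose that, for each $\ell$ in an interval of positive length, a semialgebraic set contains $(\rho,\ell)$ for all large $\rho$. Then it contains a half-strip over a subinterval.

Indeed, the infimum of the valid thresholds $\rho_0\ge1$ is a semialgebraic function of $\ell$. It is continuous, and hence bounded, on some compact subinterval of positive length.

The function $u$ is continuously differentiable outside a closed semialgebraic set of dimension at most one. For all but finitely many $\ell$, that set meets $\mathbb R\times\{\ell\}$ in finitely many points. By (∗), we may assume that $u$ is continuously differentiable on the half-strip.

For fixed $\ell$, the semialgebraic function $\rho\,\partial_\rho u$ has a limit in $[-\infty,\infty]$ as $\rho\to\infty$. This limit is zero, since otherwise integration would show that $u$ is unbounded. By (∗), we may assume that $|\rho\,\partial_\rho u|\le1$.

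Similarly, $L(\ell)=\lim_{\rho\to\infty}\partial_\ell u(\rho,\ell)$ exists in $[-\infty,\infty]$. The three sets on which $L$ is finite, $+\infty$ or $-\infty$ are semialgebraic, so one of them contains an interval of positive length. Suppose that $L=+\infty$ on such an interval. By (∗), we have $\partial_\ell u\ge0$ on a half-strip over some subinterval $[\ell_1,\ell_2]$. Fatou's lemma then gives $u(\rho,\ell_2)-u(\rho,\ell_1)\to\infty$, contradicting boundedness. The value $-\infty$ is excluded in the same way.

Thus $L$ is finite and semialgebraic on an interval, and $|L|\le M$ on a subinterval for some $M$. A last application of (∗) gives $|\partial_\ell u|\le M+1$ on a half-strip. $\square$
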